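\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{convention}{Convention}
\newcommand{\br}[1]{\langle #1\rangle}

\title{The Lifespan Gained by Propagating Data\\ Away from the Sink in Wireless Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of \cite{LPR} finds the best strategy in which each slice of a sensor network transmits either to the next slice or directly to the sink. We determine how far this optimum can be improved, for $N$ slices of unit width, quadratic transmission costs, and batteries which increase with the distance to the sink. We show that (a) no strategy moving messages only towards the sink improves it, and (b) moving messages \emph{away} from the sink improves it whenever it is not energy balanced, unless the first slice is exhausted by its own events. The largest gain over all event distributions is $(1+o(1))\ln N/\ln\ln N$ in a uniformly covered disk and $\Theta(\sqrt N)$ in a uniformly covered ball.

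We then consider individual sensors with equal batteries, one in each unit cell of a ball in dimension $D\ge2$, with a central sink and path-loss exponent $\alpha>1$. We find the optimal lifespan up to a constant factor, for every event distribution and every limit $h$ on how far a message may move outwards. The largest gain from such moves is bounded if $\alpha>D$, is $(D-1+o(1))\ln h/\ln\ln h$ if $\alpha=D$, and is $\Theta(h^{(D-\alpha)(\alpha-1)/(D-1)})$ if $\alpha<D$.
\end{abstract}

\section{Introduction}

In \cite{ENR}, Efthymiou, Nikoletseas and Rolim divide a sensor network into concentric slices and balance its energy consumption with a \emph{mixed} strategy: a slice either slides a message one step towards the sink, or ejects it to the sink in one expensive transmission. In \cite{LNR}, the balancing probabilities are learnt from the observed events. A balanced strategy need not exist. Leone, Powell and Rolim \cite{LPR} identify two obstacles, slices with too few messages and slices with too little battery, and compute the best mixed strategy in spite of them.

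One may ask what is lost by allowing only mixed strategies. In the balanced case the answer is known. Giridhar and Kumar \cite{GK} show that the two moves suffice on regular linear networks, and Jarry, Leone, Powell and Rolim \cite{JLPR} show that a balanced mixed strategy is at least as good as any other routing; see \cite{JLNR} for further results of this kind. We study the unbalanced case, for which the algorithm of \cite{LPR} was designed.

Our example rests on a simple observation. When events are concentrated near the sink, the outer slices keep their energy. A busy slice can use this energy by passing messages outwards, at unit cost, to be ejected from further away. In a disk of nine slices this can already double the lifespan. For slices of unit width, quadratic costs and increasing batteries, we show that outward moves are the only way to beat \cite{LPR}, and we say exactly when they do (Theorem~\ref{th:when}). We find the largest gain up to a constant factor for every nondecreasing sequence of batteries. For a uniform disk of $N$ slices it is $(1+o(1))\ln N/\ln\ln N$, and for a uniform ball it is $\Theta(\sqrt N)$ (Theorem~\ref{th:slices}).

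The slice model pools the energy of a whole ring, so it cannot see events clustered on one side of the sink. Our main result removes this simplification. Place one sensor with a unit battery anywhere in each unit cell of a $D$-dimensional ball centred at the sink, and let a hop of length $d$ cost $\max(1,d)^\alpha$, where $D\ge2$ and $\alpha>1$. Allow each message to get at most $h$ further from the sink than its origin, where $h$ is at most the radius of the network. For every event distribution, two explicit quantities determine the optimal lifespan up to a constant factor (Theorem~\ref{th:formula}). From this we deduce that the largest gain over the case $h=0$ is
\[
\begin{cases}
\Theta(1) & \text{if }\alpha>D,\\[2pt]
(D-1+o(1))\,\ln h/\ln\ln h & \text{if }\alpha=D,\\[2pt]
\Theta\bigl(h^{(D-\alpha)(\alpha-1)/(D-1)}\bigr) & \text{if }\alpha<D
\end{cases}
\]
(Theorem~\ref{th:gain}). In this model, the corresponding loss is suffered by every protocol whose hops approach the sink, whatever its transmission ranges and its knowledge of the events. The setting of \cite{ENR}, a disk with quadratic costs, is the critical case. As in \cite{LPR}, we count only the expected energy spent on transmissions.

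Detours are known to help in balancing point-to-point traffic at a fixed transmission range. Gao and Zhang \cite{GZ} establish trade-offs between stretch and load, and Popa et al.\ \cite{Popa} bend routes around the crowded centre of a network. Those results concern congestion at relays, whereas the gain studied here comes from sharing the cost of the last hop. We know of no earlier tight bound on it.

We borrow two ideas. The weights in Claim~\ref{cl:weights} are the kind of dual solution used in \cite{GK,JLPR}. The choice of a scale followed by a covering argument, in Lemma~\ref{lem:cut}, is adapted from the proof of Gustin's boxing inequality \cite{Gustin}. Our quantity $\beta$ appears in the related results of \cite{MZ,PT} on measures and bounded vector fields. Those results put no constraint on the direction of a flow, which is the difficulty here. Our proofs are self-contained apart from the max-flow min-cut theorem.

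\section{Model}

A network consists of a sink and finitely many nodes. Node $v$ has a battery $b_v>0$ and generates $g_v\ge0$ messages per unit of time, where $g\ne0$. A \emph{route} is a finite sequence of hops between nodes, followed by an \emph{ejection} to the sink. Each transmission is paid for by its sender.

\begin{definition}
A \emph{strategy} gives each node a probability distribution on the routes starting there. Let $E_v$ be the expected energy spent by $v$ per unit of time. The \emph{load} of the strategy is $\max_v E_v/b_v$, and its \emph{lifespan} is the inverse of the load. It is \emph{energy balanced} if all the ratios $E_v/b_v$ are equal.
\end{definition}

Loops can be removed from routes, so all the minimum loads considered below are attained.

\subsection{Slices}

The nodes are slices $S_1,\dots,S_N$, and $S_0$ denotes the sink.

\begin{convention}
A transmission from $S_i$ to $S_k$ costs $(i-k)^2$.
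\end{convention}

A strategy is \emph{inward} if every hop lowers the index, and \emph{mixed} if each $S_i$ transmits only to $S_{i-1}$ and to $S_0$. Mixed strategies are those of \cite{LPR}, with distances $d_i=i$. A uniformly covered disk has $b_i=2i-1$, and a uniformly covered ball has $b_i=i^3-(i-1)^3$.

\begin{definition}
The \emph{gain} $\Gamma$ of a sliced network is the supremum, over $g$, of the least load of a mixed strategy divided by the least load of any strategy.
\end{definition}

Put $\Phi_i=i/(i+1)$ and $w_i=\Phi_i-\Phi_{i-1}=\Phi_i/i^2$, and let
\[
K_r=\sum_{i=1}^r\frac{b_i}{i^2},\qquad M_r=\frac1{\Phi_r}\sum_{i=1}^r w_ib_i .
\]
Thus $K_r$ is the number of messages which the first $r$ slices can afford to eject. Since $1/2\le\Phi_i/\Phi_r\le1$ for $1\le i\le r$, we have $K_r/2\le M_r\le K_r$.

\begin{claim}\label{cl:weights}
Every inward strategy satisfies, for $1\le r\le N$,
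\begin{equation}\label{eq:weights}
\sum_{i\le r}\Phi_ig_i\le\sum_{i\le r}w_iE_i .
\end{equation}
For $r=N$ this holds for every strategy, with equality for mixed strategies.
\end{claim}

\begin{proof}
A transmission from $S_i$ to $S_k$ satisfies $\Phi_i-\Phi_k\le w_i(i-k)^2$. This is clear for $k>i$. For $0\le k<i$ we have
\[
w_i(i-k)^2-(\Phi_i-\Phi_k)=\frac{k(i-k)(i-k-1)}{i(i+1)(k+1)}\ge0,
\]
with equality when $k=0$ or $k=i-1$. Sum along the routes starting in $S_1,\dots,S_r$. These routes use no other slice if the strategy is inward or if $r=N$.
\end{proof}

\subsection{Individual sensors}\label{sec:sensors}

Fix an integer $D\ge2$ and a real number $\alpha>1$. Write $\delta=\sqrt D$ and $\br{y}=\max(1,|y|)$. Let $B(z,s)$ be the closed Euclidean ball with centre $z$ and radius $s$, and let $\omega$ be the area of the unit sphere of $\mathbb R^D$.

Tile $\mathbb R^D$ by the half-open unit cubes of the integer grid, called \emph{cells}, and choose an arbitrary point in each cell. The chosen point in the cell of $y$ is denoted by $[y]$, so $|y-[y]|\le\delta$. The \emph{sensors} are the chosen points in $B(0,N)$, where $N\ge\delta$, and the sink is at the origin.

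\begin{convention}
Each sensor has battery $1$, and a transmission from $u$ to $v$ costs $\br{u-v}^\alpha$. The letters $c,C$ denote positive constants depending only on $D$ and $\alpha$, which may change from line to line. Constants $C_\epsilon$ may also depend on $\epsilon$.
\end{convention}

\begin{definition}
Let $0\le h\le N$. A strategy has \emph{retreat} at most $h$ if the messages generated at each sensor $x$ stay in $B(0,|x|+h)$. The least load of such a strategy is $\lambda_h(g)$. The \emph{gain} of retreat $h$ is $\Gamma(h)=\sup_g\lambda_0(g)/\lambda_h(g)$.
\end{definition}

Strategies whose hops approach the sink have retreat $0$, and retreat $N$ is no restriction. The analogue of $K_r$ is $S(r)=\sum_{|v|\le r}\br{v}^{-\alpha}$, summed over sensors. We compare it with
\[
K(r)=1+\omega\int_1^{\br r}s^{D-1-\alpha}\,ds .
\]
This function is bounded if $\alpha>D$, equals $1+\omega\ln\br r$ if $\alpha=D$, and is $\Theta(\br r^{D-\alpha})$ if $\alpha<D$. In every case $K(2r)\le CK(r)$, and $K(r)=o(r^{D-1})$ as $r\to\infty$.

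By comparing volumes, a ball of radius $r\ge1$ contains $\omega r^D/D+O(r^{D-1})$ chosen points. Hence a shell of thickness $1$ and outer radius at most $r$ contains $O(r^{D-1})$ of them. Partial summation gives
\begin{equation}\label{eq:count}
S(r)\le CK(r),\qquad\text{and}\qquad S(r)\le K(r)+C\quad\text{if }\alpha=D.
\end{equation}
Writing $g(U)$ for the sum of $g_x$ over the sensors in $U$, we define
\[
\beta(g)=\sup_{z\in\mathbb R^D,\ s\ge1}\frac{g(B(z,s))}{s^{D-1}},
\qquad
\sigma_h(g)=\sup_{r\ge0}\frac{g(B(0,r))}{K(r+h)} .
\]
The first quantity measures the difficulty of leaving a cluster of events. The second compares the messages generated near the sink with the energy available to eject them.

\section{The Construction}

\subsection{Slices}\label{sec:example}

Take nine slices with $b_i=100(2i-1)$, and let all events occur in $S_2$. By (\ref{eq:weights}), an inward strategy delivers at most $M_2=150$ messages with these batteries. Instead, let $S_2$ send $100$ messages to $S_1$, which ejects them, and $200$ messages to $S_3$. Each of $S_3,\dots,S_9$ ejects some messages and passes the others one step outwards:
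\[
\begin{array}{l|rrrrrrr}
i&3&4&5&6&7&8&9\\\hline
\text{ejected}&37&35&32&28&25&23&20\\
\text{passed outwards}&163&128&96&68&43&20&0\\
\text{energy spent}&496&688&896&1076&1268&1492&1620\\
\text{battery}&500&700&900&1100&1300&1500&1700
\end{array}
\]
This delivers $300$ messages.

In general, let the batteries be nondecreasing, fix $r<N$, and generate $m=K_N-K_r$ messages in $S_r$ and none elsewhere. All of them move outwards one step at a time, and each $S_i$ with $i>r$ ejects $b_i/i^2$ of them. Then $E_i\le b_i+m$ for $i\ge r$, so the load is at most $1+m/b_r$. By (\ref{eq:weights}), every inward strategy has load at least $m/M_r$. Therefore
\begin{equation}\label{eq:example}
\Gamma\ \ge\ \frac1{M_r}\left(\frac1{K_N-K_r}+\frac1{b_r}\right)^{-1}.
\end{equation}

\subsection{Individual sensors}\label{sec:routes}

Before a whole ring can eject the messages of a cluster, they must be spread around it. When $h=0$, this has to be done while approaching the sink. We describe a random route for each source. These routes are not the final strategy: Section~\ref{sec:analysis} uses them to show that every cut is expensive, and the strategy is then a maximum flow.

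Fix $g$ and $h$, and write $\beta=\beta(g)$ and $\sigma=\sigma_h(g)$. Let $\ell=122\delta$. A hop from a sensor $u$ to another sensor $v$ is \emph{admissible} if $|u-v|\le\ell$ and either $|v|<|u|$ or $|v|\le h$. An \emph{admissible route} consists of admissible hops and an ejection. If it starts at $x$, it stays in $B(0,\max(|x|,h))$, so its retreat is at most $h$.

\paragraph{Parameters.}
Let $0<\epsilon\le1/2$. There is a constant $C_1$ such that, for $|v|\ge2\delta$, a uniformly random ray from the origin meets the cell of $v$ with probability at most $C_1|v|^{1-D}$. Choose $a\ge3\delta$ so large that
\begin{equation}\label{eq:a}
(1+\delta/a)^\alpha\le1+\epsilon,\qquad
C_1\,r^{1-D}K(r+\delta)\le\epsilon\quad\text{for all }r\ge a-\delta .
\end{equation}
Next choose $A\ge40a$ and $\kappa$ such that
\begin{equation}\label{eq:A}
K(q)\le\kappa\,\bigl(K(q/20)-K(a)\bigr)\quad\text{for all }q\ge A .
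\end{equation}
This is possible because $K(q)\le CK(q/20)$ and $K(a)/K(q/20)\le K(a)/K(2a)<1$. When $\alpha=D$, we take $A$ large enough to have $\kappa=1+\epsilon$. The numbers $a,A,\kappa$ depend only on $\epsilon,D,\alpha$.

Put $q_x=|x|+h$. Sensors with $q_x\le A$ will eject their own messages directly. A \emph{source} is a sensor with $q_x>A$ and $g_x>0$.

\paragraph{The ejection radius.}
Give $[a,\infty)$ the measure $\nu(ds)=\kappa\sigma\omega s^{D-1-\alpha}\,ds$. List the sources in order of increasing $|x|$. Starting at $a$, give them consecutive intervals $I_x$ with $\nu(I_x)=g_x$. The sources up to and including $x$ generate at most
\[
g(B(0,|x|))\le\sigma K(q_x)\le\nu([a,q_x/20])
\]
messages, by (\ref{eq:A}). So these intervals exist, and $I_x\subseteq[a,q_x/20]$. The ejection radius $s_x$ is drawn from $I_x$ with law $\nu/g_x$, independently of all other choices.

\paragraph{Spreading.}
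Fix a source $x$. It is \emph{far} if $|x|>h/4$, and we then put $R=|x|$. Otherwise it is \emph{near}, and we put $R=h/2$. In both cases $R\ge q_x/5\ge24\delta$. Let $J$ be the integer with $6\delta\le2^{-J}R<12\delta$. Put $t_j=2^{-j}$ for $0\le j\le J$, and $t_{J+1}=0$.

We choose independent random unit vectors $\theta_0,\dots,\theta_J$, with laws given below. For $j<J$, as $t$ runs from $t_{j+1}$ to $t_j$, let $\theta(t)$ move at constant speed along the shortest great-circle arc from $\theta_{j+1}$ to $\theta_j$. This arc is almost surely unique. We set $\gamma(0)=x$, and define $\gamma(t)$ for $t_J\le t\le1$ in two cases. In each, $\gamma(t)$ lies on a sphere $\Sigma_t$ which is not random.

\subsubsection{First Case: Far Sources}

Let $\theta_j$ be uniform on the spherical cap of angular radius $\pi t_j$ around $x/|x|$, and put
\[
\gamma(t)=(1-t/2)R\,\theta(t).
\]
Here $\Sigma_t$ has centre $0$ and radius $(1-t/2)R$. The message approaches the sink while its direction becomes more and more random.

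\subsubsection{Second Case: Near Sources}

Let every $\theta_j$ be uniform on the whole unit sphere, and put
\[
\gamma(t)=(1-t)x+tR\,\theta(t).
\]
Here $\Sigma_t$ has centre $(1-t)x$ and radius $tR$. Since $|x|\le R/2$, the curve stays in $B(0,h/2)$.

\subsubsection{Completing the Route}

In both cases $\gamma(1)=\rho\theta_0$, where $\theta_0$ is uniform on the unit sphere and $\rho\ge q_x/10$ is not random. The route first visits the sensors $[\gamma(nt_J)]$ for $n=0,1,\dots,2^J$. For $0\le j\le J$, \emph{stage $j$} is the part with $t_{j+1}\le nt_J\le t_j$.

The route then makes its \emph{descent}. Divide the segment from $\rho\theta_0$ to $s_x\theta_0$ into equal steps of length between $3\delta$ and $6\delta$. This is possible since $\rho-s_x\ge q_x/20\ge6\delta$. The descent visits $[y]$ for each division point $y$, including both ends, and its last sensor ejects the message.

\begin{claim}\label{cl:stage}
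The route is admissible. For $0\le j\le J$, stage $j$ lies in $B(x,11t_jR)$, its two ends are independent, and it contains any given sensor with probability at most $C(t_jR)^{1-D}$.
\end{claim}

\begin{proof}
We first check that, wherever $\gamma$ is defined,
\begin{equation}\label{eq:geometry}
|\gamma(t)-\gamma(t')|\le10R\,|t-t'|,\qquad
\operatorname{dist}(\Sigma_t,\Sigma_{t'})\ge R\,|t-t'|/2 .
\end{equation}
For a far source and $j<J$, the angle between $\theta_{j+1}$ and $\theta_j$ is at most $\pi(t_j+t_{j+1})=3\pi(t_j-t_{j+1})$. So $\gamma$ has speed at most $(3\pi+1/2)R$. For a near source, $\theta$ has speed at most $2\pi/t_j$ on $[t_{j+1},t_j]$, so $\gamma$ has speed at most $(2\pi+3/2)R$. In both cases $|\gamma(t_J)-x|\le(\pi+1/2)t_JR$. This proves the first inequality. The second is clear for a far source. For a near source, the radii differ by $R|t-t'|$ and the centres by at most half as much.

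By (\ref{eq:geometry}), every hop has length at most $10Rt_J+2\delta\le\ell$. In any descent, and in the stages of a far source, the distance to the origin drops by at least $3\delta$ from one sampled point to the next. It therefore drops by at least $\delta$ between the corresponding chosen points. The stages of a near source lie in $B(0,h/2+\delta)\subseteq B(0,h)$. So all the chosen points used are sensors, and all hops are admissible.

Stage $j$ lies within distance $10t_jR+\delta\le11t_jR$ of $x$. Its last sensor is a function of $\theta_j$. Its first sensor is a function of $\theta_{j+1}$, or is $x$ if $j=J$. Hence its ends are independent.

The probability bound is trivial for $j=J$, so let $j<J$. The spheres $\Sigma_{nt_J}$ are at least $3\delta$ apart, so a given cell meets at most one of them. It is thus enough to bound the probability that $\gamma(t)$ lies in the cell for one fixed $t\in[t_j/2,t_j]$.

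For a near source, $\theta(t)$ is uniform by rotational symmetry. It must fall in a given set of diameter at most $\delta/(tR)$, which has probability at most $C(t_jR)^{1-D}$.

For a far source, $\theta_j$ and $\theta_{j+1}$ have densities at most $Ct_j^{1-D}$ on the unit sphere. Condition on the one whose time is further from $t$, and call it $p$. Then $\theta(t)$ is obtained from the other by multiplying its angle $\psi\in(0,\pi)$ from $p$ by a fixed factor $\tau\in[1/2,1]$, along the same meridian. This map is injective, and its Jacobian is
\[
\tau\left(\frac{\sin\tau\psi}{\sin\psi}\right)^{D-2}\ge\tau^{D-1}\ge2^{1-D},
\]
because the sine is concave on $[0,\pi]$. So $\theta(t)$ also has density at most $Ct_j^{1-D}$. It must fall in a given set of diameter at most $2\delta/R$, which again has probability at most $C(t_jR)^{1-D}$.
\end{proof}

\begin{claim}\label{cl:descent}
For every sensor $v$, with sums taken over sources,
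\begin{align*}
\sum_xg_x\Pr(\text{the descent of $x$ contains }v)&\le\epsilon\kappa\sigma,\\
\sum_xg_x\Pr(\text{the descent of $x$ ends at }v)&\le(1+\epsilon)\kappa\sigma\br v^{-\alpha}.
\end{align*}
\end{claim}

\begin{proof}
The measure $\sum_xg_x\Pr(s_x\in\cdot\,)$ is at most $\nu$. A descent can contain $v$ only if $|v|\ge a-\delta$, $s_x\le|v|+\delta$, and the ray through $\theta_0$ meets the cell of $v$. Since $s_x$ and $\theta_0$ are independent, the first sum is zero or at most $\kappa\sigma K(|v|+\delta)\,C_1|v|^{1-D}$. Now apply (\ref{eq:a}).

In polar coordinates, the measure $\sum_xg_x\Pr(s_x\theta_0\in\cdot\,)$ has density at most $\kappa\sigma|y|^{-\alpha}$, and vanishes on $|y|<a$. The cell of $v$ has volume $1$. Each of its points with $|y|\ge a$ satisfies $\br v\le(1+\delta/a)|y|$. The second bound follows from (\ref{eq:a}).
\end{proof}

\section{Analysis}\label{sec:analysis}

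We show that these constructions give the largest possible gain, first for slices and then for individual sensors.

\subsection{Slices}

\begin{lemma}[No gain from inward hops]\label{lem:inward}
If $b_1\le\dots\le b_N$, the least load of a mixed strategy and the least load of an inward strategy are both equal to
\[
\mu=\max_{1\le r\le N}\frac{\sum_{i\le r}\Phi_ig_i}{\sum_{i\le r}w_ib_i}.
\]
\end{lemma}

\begin{proof}
By Claim~\ref{cl:weights}, it suffices to find a mixed strategy of load at most $\mu$. Put $\Delta_r=\sum_{i\le r}(\mu w_ib_i-\Phi_ig_i)\ge0$, with $\Delta_0=0$. We choose the number $f_i$ of messages passed from $S_i$ to $S_{i-1}$ in decreasing order of $i$. We start with $f_{N+1}=0$ and maintain $\Phi_if_{i+1}\le\Delta_i$.

Slice $S_i$ handles $n_i=f_{i+1}+g_i$ messages, and
\[
\Phi_in_i\le\Delta_{i-1}+\mu w_ib_i\le\mu\sum_{k\le i}w_kb_k\le\mu\Phi_ib_i .
\]
Hence $n_i\le\mu b_i$. For $i=1$ this says that $E_1\le\mu b_1$. For $i\ge2$, put
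\[
f_i=\max\left(0,\frac{i^2n_i-\mu b_i}{i^2-1}\right)\le n_i
\]
and eject the other messages. Then $E_i=i^2n_i-(i^2-1)f_i\le\mu b_i$. Since $\Phi_{i-1}=(i^2-1)w_i$, we also have $\Phi_{i-1}f_i=\max(0,\Phi_in_i-\mu w_ib_i)\le\Delta_{i-1}$.
\end{proof}

The optimality of balanced mixed strategies in the next theorem is due to \cite{JLPR}. We prove that there is only one other way for a mixed strategy to be optimal.

\begin{theorem}\label{th:when}
Let $b_1<\dots<b_N$, and consider a best mixed strategy, of load $\mu$. It is optimal among all strategies if and only if it is energy balanced or $g_1=\mu b_1$.
\end{theorem}

\begin{proof}
If it is balanced, Claim~\ref{cl:weights} with $r=N$ shows that it is optimal. If $g_1=\mu b_1$, it is optimal because every strategy has $E_1\ge g_1$.

Suppose that neither condition holds, and call $S_i$ \emph{tight} if $E_i=\mu b_i$. Some slice is not tight. A tight slice $S_i$ with $i\ge2$ ejects some messages, since otherwise it would pass $\mu b_i>\mu b_{i-1}$ messages to $S_{i-1}$. If $S_1$ is tight, it ejects some messages received from $S_2$.

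Take a tight slice $S_i$ with a neighbour $S_k$ which is not tight. If $i\ge2$, let $S_i$ pass a small amount of the messages it was ejecting to $S_k$, which ejects them. If $i=1$, let $S_2$ eject a small amount of the messages it was passing to $S_1$. In both cases $E_i$ decreases, $S_k$ stays below its limit, and no other slice is affected. The remaining tight slices keep the properties just established. Repeating this step leaves no tight slice, so the load falls below $\mu$.
\end{proof}

\begin{theorem}\label{th:slices}
Let $b_1\le\dots\le b_N$ and $Q=\max_r\min(b_r,K_N)/K_r$. Then $Q/3\le\Gamma\le7Q$. The uniform ball has $\Gamma=\Theta(\sqrt N)$, and the uniform disk has
\[
\Gamma=(1+o(1))\frac{\ln N}{\ln\ln N}.
\]
\end{theorem}

\begin{proof}
Let $r$ attain $Q$. If $K_N\ge2K_r$, then (\ref{eq:example}) and $M_r\le K_r$ give $\Gamma\ge Q/3$. Otherwise $Q<2$, and $\Gamma\ge1$ is enough.

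Suppose now that some strategy for $g$ has load $1$, and put $G_r=g_1+\dots+g_r$. Every message is ejected, so $G_r\le K_N$. A message generated in the first $r$ slices is either ejected from them or hops from one of them to a slice beyond $S_r$. Therefore
\[
G_r\le\sum_{i\le r}\frac{b_i}{i^2}+\sum_{i\le r}\frac{b_i}{(r+1-i)^2}\le\frac{\pi^2}3\,b_r .
\]
Lemma~\ref{lem:inward} gives $\mu\le\max_rG_r/M_r$. Hence
\begin{equation}\label{eq:upper}
\Gamma\le\max_r\frac{\min(\pi^2b_r/3,\,K_N)}{M_r}\le\frac{2\pi^2}3\,Q\le7Q .
\end{equation}

In the ball, $b_r=\Theta(r^2)$ and $K_r=\Theta(r)$, so $Q=\Theta(\sqrt N)$. In the disk, $K_r$ and $M_r$ are both $2\ln r+O(1)$. Taking $r=\lceil\ln N\,\ln\ln N\rceil$ in (\ref{eq:example}) gives the lower bound. In (\ref{eq:upper}), the terms with $r\le\ln N/(\ln\ln N)^2$ are $O(\ln N/(\ln\ln N)^2)$. Every other term is at most $K_N/M_r\le(1+o(1))\ln N/\ln\ln N$.
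\end{proof}

\subsection{Individual sensors}

\begin{lemma}\label{lem:lower}
We have $\beta\le C\lambda_h$ and, for all $r\ge0$,
\begin{equation}\label{eq:radial}
g(B(0,r))\le\lambda_h\,S(r+h).
\end{equation}
\end{lemma}

\begin{proof}
A sensor $v$ ejects at most $\lambda_h\br v^{-\alpha}$ messages, and messages from $B(0,r)$ are ejected in $B(0,r+h)$. This gives (\ref{eq:radial}).

Let $B=B(z,s)$ with $s\ge1$. Each message generated in $B$ is at some point ejected, or sent out of $B$, by a sensor of $B$. Thus
\[
g(B)\le\lambda_h\sum_{v\in B}\br v^{-\alpha}+\lambda_h\sum_{v\in B}\br{s-|v-z|}^{-\alpha}.
\]
Separating the sensors with $|v|\le s$ from the others, the first sum is at most $S(s)+Cs^{D-\alpha}\le Cs^{D-1}$. Dividing $B$ into shells of thickness $1$, the second is at most $Cs^{D-1}\sum_{k\ge0}\br k^{-\alpha}\le Cs^{D-1}$.
\end{proof}

We return to the notation of Section~\ref{sec:routes}. Given sets $Z$ and $Y$ of sensors, call a sensor \emph{trapped} if every admissible route starting there contains a sensor of $Z$ or ends with an ejection from $Y$.

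\begin{lemma}[No cheap cut]\label{lem:cut}
For all $Z$ and $Y$, the set $T$ of trapped sources satisfies
\[
g(T)\le P\,|Z|+\sum_{v\in Y}e_v,
\quad\text{where}\quad
P=2\epsilon\kappa\sigma+\frac{C\beta}\epsilon,\qquad
e_v=\frac{1+\epsilon}{1-\epsilon}\,\kappa\sigma\br v^{-\alpha}.
\]
\end{lemma}

\begin{proof}
For $x\in T$, let $p_j(x)$ be the probability that the sensor $[\gamma(t_j)]$ of its random route is trapped. Then $p_{J+1}(x)=1$. Let $T_1$ consist of the $x\in T$ with $p_0(x)\ge1-\epsilon$, and put $T_2=T\setminus T_1$.

If $x\in T_1$, its descent starts at a trapped sensor with probability at least $1-\epsilon$. In that event the descent meets $Z$ or ends in $Y$. Multiplying by $g_x$, summing, and using Claim~\ref{cl:descent}, we obtain
\begin{equation}\label{eq:T1}
(1-\epsilon)\,g(T_1)\le\epsilon\kappa\sigma|Z|+(1+\epsilon)\kappa\sigma\sum_{v\in Y}\br v^{-\alpha}.
\end{equation}

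If $x\in T_2$, there is $j\le J$ with $p_{j+1}(x)\ge1-\epsilon>p_j(x)$. The ends of stage $j$ are independent. So with probability at least $(1-\epsilon)\epsilon\ge\epsilon/2$, its first sensor is trapped and its last sensor is not. In that event the stage meets $Z$, since it can be continued by an admissible route which avoids $Z$ and ejects outside $Y$. By Claim~\ref{cl:stage} and the union bound, the radius $r_x=11t_jR\ge1$ satisfies
\[
|Z\cap B(x,r_x)|\ge c\,\epsilon\,r_x^{D-1}.
\]
Examine the balls $B(x,r_x)$, $x\in T_2$, in order of decreasing radius, and keep each ball which is disjoint from those already kept. Every point of $T_2$ lies in $B(x,2r_x)$ for some kept ball $B(x,r_x)$. Consequently
\[
g(T_2)\le\sum_{\text{kept}}\beta\,(2r_x)^{D-1}
\le\frac{C\beta}\epsilon\sum_{\text{kept}}|Z\cap B(x,r_x)|\le\frac{C\beta}\epsilon\,|Z| .
\]
Together with (\ref{eq:T1}), this proves the lemma.
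\end{proof}

\begin{theorem}\label{th:formula}
In the model of Section~\ref{sec:sensors}, for every $g$ and $0\le h\le N$,
\[
c\,\bigl(\beta(g)+\sigma_h(g)\bigr)\le\lambda_h(g)\le C\,\bigl(\beta(g)+\sigma_h(g)\bigr).
\]
If $\alpha=D$, then moreover, for every $\epsilon>0$,
\[
|\lambda_h(g)-\sigma_h(g)|\le\epsilon\,\sigma_h(g)+C_\epsilon\,\beta(g).
\]
The upper bounds on $\lambda_h$ are achieved using only ejections and hops of length at most $122\sqrt D$. For $h=0$, each of these hops strictly approaches the sink.
\end{theorem}

\begin{proof}
The first lower bound follows from Lemma~\ref{lem:lower} and (\ref{eq:count}). Let $\alpha=D$, and choose $r_\epsilon\ge1$ such that $S(r)\le(1+\epsilon)K(r)$ for $r\ge r_\epsilon$. The ratio $g(B(0,r))/K(r+h)$ is at most $(1+\epsilon)\lambda_h$ for $r\ge r_\epsilon$, and at most $\beta r_\epsilon^{D-1}$ otherwise. Hence $\lambda_h\ge(1-\epsilon)\sigma_h-C_\epsilon\beta$.

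For the upper bounds, form a flow network as follows. An auxiliary vertex is joined to each source $x$ by an arc of capacity $g_x$. Each sensor has vertex capacity $P$, each admissible hop is an arc of infinite capacity, and each sensor $v$ is joined to the sink by an arc of capacity $e_v$.

A finite cut consists of a set $Z$ of sensors, the ejection arcs of a set $Y$, and some arcs leaving the auxiliary vertex. It must contain the arc to every source which is not trapped. By Lemma~\ref{lem:cut}, its capacity is at least the sum of $g_x$ over all sources. The max-flow min-cut theorem therefore gives a flow carrying all their messages. Decompose it into admissible routes, discarding cycles.

The other sensors eject their own messages. Since $g_x\le\beta$, this costs each of them at most $\beta A^\alpha$. In total, a sensor $v$ spends at most
\[
\ell^\alpha P+\br v^\alpha e_v+\beta A^\alpha
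\le\left(2\epsilon\ell^\alpha+\frac{1+\epsilon}{1-\epsilon}\right)\kappa\sigma_h+C_\epsilon\beta .
\]
Taking $\epsilon=1/2$ gives the general upper bound. If $\alpha=D$, then $\kappa=1+\epsilon$, so the coefficient of $\sigma_h$ is at most $1+C\epsilon$. Rescaling $\epsilon$ completes the proof.
\end{proof}

In particular, $\lambda_0(g)=\Theta(\lambda_N(g)+\sigma_0(g))$ for every $g$. However the events are clustered, routing towards the sink loses more than a constant factor only for the reason seen in Section~\ref{sec:example}: some ball around the sink generates more messages than its own sensors can afford to eject.

\begin{theorem}\label{th:gain}
In the model of Section~\ref{sec:sensors}, for $1\le h\le N$,
\[
\Gamma(h)=
\begin{cases}
\Theta(1)&\text{if }\alpha>D,\\[4pt]
(D-1+o(1))\,\dfrac{\ln h}{\ln\ln h}\quad(h\to\infty)&\text{if }\alpha=D,\\[10pt]
\Theta\bigl(h^{(D-\alpha)(\alpha-1)/(D-1)}\bigr)&\text{if }1<\alpha<D.
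\end{cases}
\]
The estimates are uniform in $N$ and in the positions of the sensors within their cells.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Scale $g$ so that $\lambda_h=1$. By Lemma~\ref{lem:lower}, $\beta\le C$ and
\[
\frac{g(B(0,r))}{K(r)}\le\frac{\min\bigl(C\br r^{D-1},\,S(r+h)\bigr)}{K(r)} .
\]
By Theorem~\ref{th:formula} with retreat $0$, it is enough to bound the right-hand side uniformly in $r$. If $\alpha>D$, it is at most $C$.

If $\alpha<D$, it is at most $C$ for $r\ge h$. For $r\le h$ it is at most
\[
C\min\bigl(\br r^{\alpha-1},\,(h/\br r)^{D-\alpha}\bigr).
\]
The first term increases with $r$ and the second decreases. They agree at $r=h^{(D-\alpha)/(D-1)}$, where both equal $h^{(D-\alpha)(\alpha-1)/(D-1)}$.

If $\alpha=D$, let $h$ be large and define $r_*\ge1$ by $r_*^{D-1}=\ln h/(\ln\ln h)^2$. For $r\le r_*$ the ratio is at most $Cr_*^{D-1}=o(\ln h/\ln\ln h)$. For $r\ge r_*$ we have $r+h\le r(1+h)$, so by (\ref{eq:count}) the ratio is at most
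\[
1+\frac{\omega\ln(1+h)+C}{K(r_*)}=(D-1+o(1))\frac{\ln h}{\ln\ln h}.
\]
Now use $\lambda_0\le(1+\epsilon)\sigma_0+C_\epsilon$, and let first $h\to\infty$ and then $\epsilon\to0$.

\emph{Lower bounds.} Since $\Gamma(h)\ge1$, we may assume that $\alpha\le D$ and that $h$ is large. For $2\delta\le r\le h$, share one message per unit of time equally among the $\Theta(r^D)$ sensors of $B(0,r)$. A ball of radius $s\ge1$ generates at most $\min(1,Cs^D/r^D)$ messages. Together with (\ref{eq:radial}), this gives
\[
\beta\le Cr^{1-D},\qquad\sigma_h\le\frac1{K(h)},\qquad\lambda_0\ge\frac1{S(r)} .
\]

If $\alpha<D$, take $r=h^{(D-\alpha)/(D-1)}$. Theorem~\ref{th:formula} gives $\lambda_h\le Ch^{\alpha-D}$, whereas $\lambda_0\ge cr^{\alpha-D}$. The ratio is at least $c(h/r)^{D-\alpha}=c\,h^{(D-\alpha)(\alpha-1)/(D-1)}$.

If $\alpha=D$, take $r^{D-1}=\ln h\,\ln\ln h$. Then $\beta=o(1/\ln h)$, so Theorem~\ref{th:formula} and (\ref{eq:count}) give
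\[
\lambda_h\le\frac{1+o(1)}{\omega\ln h},\qquad
\lambda_0\ge\frac1{\omega\ln r+C}=\frac{D-1+o(1)}{\omega\ln\ln h}.
\]
Their ratio matches the upper bound.
\end{proof}

\end{document}
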